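# How Often Must a Bandit Under the Influence Be Retrained?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maniu, Ioannidis and Cautis showed that linear bandit algorithms keep their $\sqrt T$ regret when user interests drift under known social influence. Their algorithms refit the model after every round. Without influence, $O(\log\log T)$ refits suffice. We show that this saving is impossible under influence, and we determine how much can be saved. For a large population, a fixed dimension and $K\ge4\log_2(2T)$ refits, the minimax regret per user is $\sqrt T+(T/K)^{2/3}$ over all networks and $\sqrt T+T^{2/3}/K$ over undirected networks, up to logarithmic factors. Thus about $T^{1/4}$ and $T^{1/6}$ refits, respectively, are necessary and sufficient for $\sqrt T$ regret. The general upper bound rests on a dimension-free inequality for Markov chains.

## 1 Introduction

In the model of Maniu, Ioannidis and Cautis [1], a recommender serves $n$ users whose $d$-dimensional interests are averaged over a known social network. Their adaptations of LinREL and Thompson sampling have $\tilde O(\sqrt T)$ regret in the horizon $T$, as in the non-social case.

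These algorithms update a joint regression in $nd$ unknowns after every round. This is expensive: the Flixster experiment in [1] keeps 206 of about a million users. The usual remedy is to refit rarely, and without influence $O(\log\log T)$ refits cost only logarithmic factors in regret [3, 5]. One might expect the same under influence. The catalog is fixed, the unknown parameter is static, and the dynamics are known, so a fitted model can be run forward between refits.

We show that this expectation is false, and find the correct trade-off. Up to logarithmic factors, for fixed $d\ge3$ and large $n$, it is as follows.

| Networks | Regret per user with $K$ refits | Refits for $\sqrt T$ regret |
|---|---|---|
| No influence [3, 5] | $\sqrt T$, once $K\gtrsim\log\log T$ | $\log\log T$ |
| Undirected | $\sqrt T+T^{2/3}/K$ | $T^{1/6}$ |
| All | $\sqrt T+(T/K)^{2/3}$ | $T^{1/4}$ |

In particular:

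- We prove the lower bounds in the last two rows. They hold even if the recommender watches every rating in order to decide when to refit. The general bound needs only two items.
- We match the general bound using Thompson sampling with a schedule of early probes. For fixed $d$, this gives aggregate regret $\tilde O(n\sqrt T)$ with $T^{1/4}$ refits. The best bound in [1] is $\tilde O(n^2\sqrt T)$ with $T$ refits.
- We match the undirected bound using a variant of LinUCB that tests items shortly before they become competitive.

Sec. 2 reviews related work and Sec. 3 states the problem. Sec. 4 gives the lower bounds, Secs. 5 and 6 give the algorithms, and Sec. 7 concludes. The longer proofs are in the appendices.

## 2 Related Work

The interest dynamics come from Lu et al. [2], and the bandit problem from [1].

Batched stochastic bandits need $\Theta(\log\log T)$ batches [3, 4], and this many also suffice for linear bandits with fixed or i.i.d. action sets [5]. To our knowledge, this was the best lower bound that applied to the model of [1].

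For adversarial action sets in dimension $D$, Abbasi-Yadkori et al. [7] refit whenever a determinant doubles, which happens $O(D\log T)$ times. Ruan et al. [5] show that this is nearly optimal. Here $D=nd$, so the bound is vacuous once $n\ge T$. Han et al. [6] show that adversarial contexts require $\Omega(\sqrt T)$ batches on a fixed grid. Our lower bounds share with [5, 6] the idea of making a new unknown relevant between two refits. Their adversaries, however, can withhold an action, whereas here every item is always available and rewards move slowly. The resulting exponents are different.

Slow drift alone gives regret $T^{2/3}$ [9], and smoother drift gives smaller exponents [10], both with unlimited updates. Esfandiari et al. [8] suggest batched non-stationary bandits as a direction for study.

We borrow several tools. Our directed construction uses an Erlang clock [11]. The analysis of Thompson sampling starts from the argument of Russo and Van Roy [12], and passes to worst-case regret by minimax duality as in [13]. Its potential is similar in spirit to the intrinsic volumes used in contextual search [14]. Entropy has been used to compare the laws of a Markov chain at different times in [15, 16], but we have not found Lemma 2 below in the literature.

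## 3 Problem Formulation

### 3.1 Recommendations and interest evolution

We use the model of [1] with standard Gaussian noise. The catalog $\mathcal B$ is a compact subset of the unit ball of $\mathbb R^d$. User $i\in[n]$ has an unknown inherent profile $u_i^0$ with $\|u_i^0\|\le1$, and these profiles are the rows of $U^0$. Norms are Euclidean unless marked.

The stochastic matrix $P$ and the number $\alpha\in(0,1]$ are known. The current profiles $u_i(t)$ are the rows of
$$U(t)=A(t)U^0,\qquad A(t)=\alpha\sum_{k=0}^tQ^k,\qquad Q=(1-\alpha)P.$$
In round $t\in[T]$, each user receives an item $v_i(t)\in\mathcal B$ and reports $r_i(t)=\langle u_i(t),v_i(t)\rangle+\varepsilon_i(t)$, with independent $N(0,1)$ noise.

**Lemma 1.** *The rows of $A(t)$ sum to $a(t)=1-(1-\alpha)^{t+1}$. Moreover,*
$$\|u_i(t)\|\le\min\{1,\alpha(t+1)\},\qquad \|u_i(t+1)-u_i(t)\|\le\frac1{t+1},\tag{1}$$
$$U(s+h)=U(h-1)+Q^hU(s)=U(s)+Q^{s+1}U(h-1).\tag{2}$$

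*Proof.* The matrix $Q^k$ is nonnegative with row sums $(1-\alpha)^k$, and $\alpha(1-\alpha)^k\le1/k$. This gives the row sums and (1). For (2), split the sum defining $A(s+h)$ after $h$ terms or after $s+1$ terms. ∎

### 3.2 Bandit setting with few refits

The *gap* of item $v$ is $\mathrm{gap}_{i,t}(v)=\max_{v'\in\mathcal B}\langle u_i(t),v'-v\rangle$. The regret is
$$R=\mathbf E\sum_{t=1}^T\sum_{i=1}^n\mathrm{gap}_{i,t}(v_i(t)).$$

A *plan* assigns an item to every user in every remaining round. A *$K$-refit policy* chooses an initial plan and follows it. After any round it may inspect the whole history and replace the plan, at most $K$ times in total. Policies may be randomized. Since plans can vary with time, following the predicted drift does not count as a refit.

Define
$$R_K^{\rm all}=\sup_{P,\alpha,\mathcal B}\ \inf_{K\text{-refit policies}}\ \sup_{U^0}R.$$
Call $P$ *undirected* if it is reversible with respect to a distribution $\pi$ with $\min_i\pi_i\ge n^{-2}$. This includes symmetric matrices and simple random walks on undirected graphs, such as the synthetic networks of [1]. Define $R_K^{\rm und}$ by restricting the supremum to such $P$.

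Suppose all mean ratings change by at most $\eta$. By Pinsker's inequality, the regret of any policy changes by $O(\eta(nT)^{3/2})$. So regret is continuous in the instance, uniformly over policies. In particular, mixing a small multiple of the uniform matrix into $P$ shows that our lower bounds also hold for ergodic $P$, as assumed in [1].

Throughout, $T\ge2$ and $d$ is fixed. The symbol $\lesssim$ hides factors depending only on $d$, and $\tilde O$ also hides powers of $\ln(nT)$.

## 4 Lower Bounds

### 4.1 Construction overview

Both constructions take $\alpha=1/T$, so that the drift lasts for the whole horizon. They hide independent signs in $U^0$. Each sign becomes relevant in one of $8K$ time windows, and learning it earlier is costly. Most windows contain no refit, so the recommender must either pay in advance or guess.

In the undirected construction, users come in pairs. Influence makes two nearly identical items overtake a user's current favorite, at a time that depends on the pair.

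In the directed construction, the signs are stored along a chain of users who dislike the only informative item. Influence carries the signs, one after another, to a crowd of otherwise indifferent followers. A chain of length about $K^2\ln T$ keeps their arrival times apart.

### 4.2 Regret

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $K\ge1$:*

*(a) if $n\ge CK^2\ln T$, then*
$$R_K^{\rm all}\ge cn\left(\sqrt T+\frac{(T/K)^{2/3}}{(\ln T)^{1/3}}\right);$$

*(b) if $d\ge3$ and $n\ge16K$, then*
$$R_K^{\rm und}\ge cn\left(\sqrt T+\frac{T^{2/3}}K\right).$$

*The term $cn\sqrt T$ requires no condition on $n$.*

The proof is in Appendix A. Part (b) also applies to a fixed population: with at most $n/16$ refits, the regret is $\Omega(T^{2/3})$. So for fixed $n$ and $T\to\infty$, the linear dependence on $n$ in the determinant-doubling bound is unavoidable.

## 5 Thompson Sampling with Early Probes

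### 5.1 Algorithm overview

By (2), the drift over any $h$ rounds is a known linear function of $U(h-1)$. By (1), exploration around round $h$ costs only $O(\alpha h)$ per recommendation. We therefore measure short-term drift early, while doing so is cheap.

Assume that $\mathcal B$ spans $\mathbb R^d$, reducing $d$ otherwise. Choose $b_1,\dots,b_d\in\mathcal B$ with maximal absolute determinant. By Cramer's rule, every item has coefficients in $[-1,1]$ in this basis, which is a barycentric spanner [17].

Round $T$ up to a power of two. Let $g$ be the least power of two with $g\ge\max\{\sqrt T,4d\}$.

**Algorithm 1.** *Input: a prior on $U^0$ and a power of two $w\ge g$.*

1. *Probes.* For each power of two $h\in[g,T/4]$, choose disjoint sets of rounds $S_{h,1},\dots,S_{h,d}\subseteq(h/2,3h/4]$, each of size
$$N_h=\min\left\{\left\lfloor\frac h{4d}\right\rfloor,\ \left\lceil\frac{w^{2/3}}{\min\{1,\alpha h\}}\right\rceil\right\}.$$
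Recommend $b_l$ to everyone in the rounds $S_{h,l}\cup(S_{h,l}+h)$. In the other rounds $t\le2g$, recommend anything.
2. *Batches.* For $\tau=2g,4g,\dots,T/2$, cut the epoch $(\tau,2\tau]$ into batches of length $w_\tau=\min\{w,\tau/2\}$. Compute the posterior at the start of each batch.
3. *Sampling.* Independently for each user $i$ and each non-probe round $t$ of the batch, draw $\tilde U$ from that posterior. Plan an item maximizing $\langle(A(t)\tilde U)_i,v\rangle$.

Probes never collide: the sets $S_{h,l}$ lie in first halves of dyadic intervals, and their shifts lie in second halves. There are at most $T/w+2\log_2T$ refits.

### 5.2 Regret

**Theorem 2.** *For every prior with $\mathbf E\|u_i^0\|^2\le1$ for all $i$, the Bayesian regret of Algorithm 1 is $\lesssim n(\sqrt T+w^{2/3})\ln^3T$. Consequently, for all $n$ and all $K\ge4\log_2(2T)$,*
$$R_K^{\rm all}\lesssim n\left(\sqrt T+(T/K)^{2/3}\right)\ln^3T.$$

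The proof is in Appendix B. The main difficulty is to bound how much probe noise an arbitrary network can pass to one user. The following inequality, proved in Appendix C, does this.

**Lemma 2.** *Let $P$ be any stochastic matrix, $p_0$ a probability row vector and $\rho\in[0,1]$. Put $p_t=p_0(\rho P)^t$ and $\bar p_t=\frac1g\sum_{r=0}^{g-1}p_{t+r}$. For all integers $1\le g\le h\le T$,*
$$\sum_{t=0}^T\|\bar p_{t+h}-\bar p_t\|^2\le C\left(h\ln^2T+\frac Tg\right),$$
*where $C$ is universal.*

The trivial bound is $O(T)$. The lemma assumes neither reversibility nor mixing, and does not involve the number of states.

### 5.3 Computation

For a Gaussian prior, Algorithm 1 needs only Gaussian sampling and linear optimization over $\mathcal B$, as in [1]. The worst-case statement of Theorem 2 uses minimax duality, and we do not claim that the resulting policy is efficient.

## 6 LinUCB on Undirected Networks

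### 6.1 Algorithm overview

On an undirected network, each user can be handled separately. Appendix D constructs known features $x_t(v)\in\mathbb R^D$, with $D=\tilde O(1)$, in which a user's mean ratings are linear up to error $1/T$.

Fix a user. Let $x_s$ be the feature vector of the item she receives in round $s$, and let $V_t=I+\sum_{s<t}x_sx_s^\top$. Batches start at $t_1=1$ and $t_{b+1}=t_b+\lceil t_b/k\rceil$, where $k=\lfloor K/(2\ln T)\rfloor$. This uses at most $K$ refits.

Write $[t]$ for the start of the batch containing $t$. Let $\hat\vartheta$ be the ridge estimate from the rounds before $[t]$, and let $\widehat{\mathrm{gap}}_t$ be the gap it predicts. With $\|x\|_M^2=x^\top Mx$, set
$$\omega_t(v)=\|x_t(v)\|_{V_t^{-1}},\qquad\bar\omega_t(v)=\|x_t(v)\|_{V_{[t]}^{-1}},\qquad\delta_t=\frac1k+t^{-1/4}.$$
The parameters $\beta,\chi=\tilde O(1)$ are fixed in Appendix D.

**Algorithm 2.** *In round $t$, use the first rule that applies.*

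1. If some item has $\omega_t(v)>t^{-1/4}$, recommend it.
2. If some item has $\widehat{\mathrm{gap}}_t(v)\le\chi\delta_t$ and $\omega_t(v)>t^{-1/3}$, recommend it.
3. Recommend an item maximizing $\langle\hat\vartheta,x_t(v)\rangle+\beta\bar\omega_t(v)$.

Updating $V_t$ requires no ratings, so a whole batch can be planned at its start.

### 6.2 Regret

**Theorem 3.** *For all $n$ and all $K\ge4\log_2(2T)$,*
$$R_K^{\rm und}=\tilde O\left(n\left(\sqrt T+T^{2/3}/K\right)\right).$$
*Algorithm 2 attains this bound once $K$ exceeds a threshold of size $\tilde O(1)$. It uses neither $P$ nor $\alpha$.*

The proof is in Appendix D.

## 7 Conclusions

Social influence leaves the $\sqrt T$ regret rate intact, but raises the number of refits needed to reach it. For fixed dimension and large populations, that number is about $T^{1/6}$ on undirected networks and $T^{1/4}$ in general. We have not determined the sharp dependence on $d$, the rates with fewer than logarithmically many refits, or the general rate when $n$ is much smaller than $K^2$.

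## Appendix A: Proof of Theorem 1

Consider instances indexed by $\theta\in\{\pm1\}^J$, with common $P,\alpha,\mathcal B$. Let $R_\theta$ be the regret, and let $\theta^j$ be $\theta$ with sign $j$ flipped. Let $\mathbb P_\theta^s$ be the law of the policy's random seed and the first $s$ rounds. By the chain rule,
$$\mathrm{KL}(\mathbb P^s_\theta\,\|\,\mathbb P^s_{\theta^j})=\frac12\,\mathbf E_\theta\sum_{t\le s}\sum_i\left\langle u_i^\theta(t)-u_i^{\theta^j}(t),v_i(t)\right\rangle^2.\tag{3}$$

For the term $n\sqrt T$, take $P=I$, $\alpha=1$, $\mathcal B=\{0,1\}$ and $u_i^0=\theta_i/(4\sqrt T)$. Then (3) is at most $1/8$. By Pinsker's inequality, under uniform $\theta$ each recommendation is wrong with probability at least $3/8$. This gives regret at least $3n\sqrt T/32$.

For the other terms we may therefore assume that $T$ is large, that $K\le T^{1/4}$ in (a), and that $K\le T^{1/6}$ in (b). Put
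$$m=8K,\qquad W=\lfloor T/(4m)\rfloor\ge T/(8m),\qquad\alpha=1/T.$$
Then $(1-\alpha)^{t+1}\ge1/4$ for $t\le T$. Unused coordinates are zero, and unused users are isolated with zero profiles.

### A.1 Windows

The following lemma adapts Assouad's method to refits.

**Lemma 3.** *Take $m$ disjoint windows of rounds. Assign to each $j\in[J]$ one of them, $(s_j,s_j']$, with $J/m$ indices per window. Suppose that:*

*(i) There are distinct items $v_+,v_-$ and disjoint sets $C_j\subseteq[n]\times(s_j,s_j']$ of size at least $N$, such that on $C_j$ every item other than $v_{\theta_j}$ has gap at least $\gamma$.*

*(ii) For every policy and every $\theta$, $\ \sum_j\mathrm{KL}(\mathbb P_\theta^{s_j}\|\mathbb P_{\theta^j}^{s_j})\le J/16+\lambda R_\theta$.*

*Then every $K$-refit policy has $\max_\theta R_\theta\ge\frac J{16}\min\{N\gamma,1/\lambda\}$.*

*Proof.* Suppose $R_\theta\le J/(16\lambda)$ for all $\theta$. The average divergence in (ii) is then at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

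Guess $\theta_j=+1$ if the plan in force in round $s_j+1$ assigns $v_+$ to at least half of $C_j$, and guess $-1$ otherwise. The guess depends only on the seed and the first $s_j$ rounds. Under uniform $\theta$, the expected number of wrong guesses is therefore at least $3J/8$.

The plan changes inside at most $K$ windows, which hold $J/8$ indices. Every other wrong guess costs at least $N\gamma/2$. So the average regret is at least $JN\gamma/8$. ∎

### A.2 Directed networks

Take $\mathcal B=\{0,1\}\subset\mathbb R$, with $v_+=1$ and $v_-=0$. Put
$$\ell=\lceil192m\ln T\rceil,\qquad L=4m\ell,\qquad p=\ell/W,\qquad\epsilon=(LT)^{-1/3}.$$
For large $T$ we have $p\le1$, $L\le T$ and $9m\epsilon\le1/4$.

*The network.* A group has $2L+2$ users:

- chain users $0,\dots,L$, with $P_{k,k+1}=p$ and $P_{kk}=1-p$ for $k<L$, and $P_{LL}=1$;
- an anchor $*$, with $P_{**}=1$;
- $L$ followers $i$, with $P_{i0}=P_{i*}=1/2$.

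Use $\lfloor n/(2L+2)\rfloor$ groups, each with its own signs $\theta_1,\dots,\theta_m$. Since $L=O(K^2\ln T)$, the hypothesis on $n$ gives $J\ge mn/(8L)$. Sign $b$ of each group has the window $((4b-4)W,4bW]$.

*The profiles.* Within a group, let $z$ equal $-1/2$ on the chain, $1/2$ at the anchor and $0$ on the followers. Then $Pz=z$. Define
$$f_b(k)=\max\{0,\,1-|k-(4b-2)\ell|/\ell\}$$
on the chain, and $f_b=0$ elsewhere. These functions have disjoint supports. Set
$$y_b=(Q-I)f_b/\alpha,\qquad U^0=z+\epsilon\sum_b\theta_by_b.$$
Since $\sum_b|f_b(k+1)-f_b(k)|\le1/\ell$, we have $\sum_b|y_b|\le Tp/\ell+1\le9m$ entrywise. So the profiles are admissible. Telescoping gives
$$U(t)=a(t)z+\epsilon\sum_b\theta_b\sigma_b(t),\qquad\sigma_b(t)=A(t)y_b=(Q^{t+1}-I)f_b.$$

*Information from the chain.* Entrywise, $|\sigma_b(t)|\le1$ and $\sum_b|\sigma_b(t)|\le9m\,a(t)$. Thus item $1$ has gap at least $a(t)/4$ for every chain user $k$. Recommending it contributes at most
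$$2\epsilon^2\sum_b\sigma_b(t)_k^2\le18m\epsilon^2a(t)\le72m\epsilon^2\,\mathrm{gap}_{k,t}(1)$$
to the sum in (ii). Item $0$ and the anchor contribute nothing.

*Information from the followers.* For a follower $i$,
$$\sigma_b(t)_i=\tfrac12(1-\alpha)^{t+1}\,\mathbf Ef_b(X_t),\qquad X_t\sim\mathrm{Bin}(t,p),$$
where $f_b$ is zero beyond $L$. For $t\le4mW$ we have $pt\le L$, so Bernstein's inequality gives
$$\Pr(|X_t-pt|\ge\ell/4)\le2e^{-\ell^2/(48L)}\le2/T.\tag{4}$$
Before window $b$ we have $pt\le(4b-4)\ell$, while $f_b$ vanishes up to $(4b-3)\ell$. Hence $0\le\sigma_b(t)_i\le1/T$. The followers contribute at most $2\epsilon^2L/T\le1/16$ per sign. So (ii) holds with $\lambda=72m\epsilon^2$.

*The cost of a wrong guess.* Suppose $|t-(4b-2)W|\le W/4$. By (4), with probability at least $1-2/T$ we have $f_b(X_t)\ge1/2$, and then all other $f_{b'}(X_t)$ vanish. So every follower satisfies
$$\theta_bu_i(t)\ge\frac\epsilon8\left(\frac12-\frac3T\right)\ge\frac\epsilon{32}.$$
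Thus (i) holds with $N=LW/4$ and $\gamma=\epsilon/32$.

Lemma 3 now gives regret at least a constant times
$$\frac{mn}L\min\left\{\frac{LT\epsilon}m,\frac1{m\epsilon^2}\right\}=nT^{2/3}L^{-1/3},$$
which proves (a).

### A.3 Undirected networks

Take $\epsilon=T^{-1/3}$ and $\mathcal B=\{0,e_2,v_+,v_-\}$, where $v_\pm=(e_1\pm e_3)/2$. Form $J=m\lfloor n/(2m)\rfloor\ge n/4$ pairs of users, each with influence matrix
$$\begin{pmatrix}1-\alpha/2&\alpha/2\\ \alpha/2&1-\alpha/2\end{pmatrix}.$$
Its eigenvalues are $1$ and $1-\alpha$. So inherent profiles $x\pm y$ evolve into $a(t)(x\pm\rho(t)y)$, where
$$\rho(t)=\frac{1+(1-\alpha)^{t+1}}{2-\alpha}\in[\tfrac12,1],\qquad\rho(t)-\rho(t+1)\ge\frac1{8T}\quad(t\le T).$$

The windows are $(t_b-W,t_b+W]$, with $t_b=T-(2b-1)W$ for $b\in[m]$. They lie in $(T/2,T]$, where $a(t)\ge1/3$. For a pair $j$ assigned to window $b$, take
$$x=(\rho(t_b)/8,\ 0,\ \epsilon\theta_j),\qquad y=(-1/8,\ -1/2,\ 0).$$

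The user with profile $x+y$ has a negative mean for $e_2$. Her means for $v_\pm$ are
$$a(t)\left(\frac{\rho(t_b)-\rho(t)}{16}\pm\frac{\epsilon\theta_j}2\right).$$
Her rounds $t\in(t_b,t_b+W]$ give (i) with $N=W$ and $\gamma=\epsilon/6$.

For $t\le t_b-W$, both items $v_\pm$ have gap at least $a(t)(W/(128T)-\epsilon/2)=\Omega(a(t)/m)$ for this user. For her partner, $e_2$ has mean at least $a(t)/4$, so $v_\pm$ have gap at least $a(t)/16$.

Only $v_\pm$ reveal $\theta_j$, and each use contributes $a(t)^2\epsilon^2/2$ to (3). So (ii) holds with $\lambda=O(m\epsilon^2)$. Lemma 3 gives regret $\Omega(nT^{2/3}/m)$, which proves (b). ∎

## Appendix B: Proof of Theorem 2

Express items in the basis $b_1,\dots,b_d$, and replace each profile $u$ by $(\langle u,b_l\rangle)_l$. This preserves the ratings and the dynamics. Now $b_l=e_l$, $\|v\|^2\le d$ and $\mathbf E\|u_i^0\|^2\le d$. The bounds (1) hold in $L^2$ up to a factor $\sqrt d$.

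The first $2g$ rounds cost $\lesssim n\sqrt T$. By (1), the probes for each $h$ cost $\lesssim nN_h\min\{1,\alpha h\}\lesssim nw^{2/3}$. It remains to bound the sampling rounds. Let $\mathcal F_s$ be generated by the items and ratings of the first $s$ rounds.

### B.1 What the probes reveal

Fix a user $i$ and an epoch $(\tau,2\tau]$. Write $u=u_i$ and $\Delta_hu(t)=u(t+h)-u(t)$. For a random vector $\xi$, define the seminorm
$$\mathrm{err}(\xi)=\left(\mathbf E\|\xi-\mathbf E[\xi\mid\mathcal F_\tau]\|^2\right)^{1/2}.$$
It is at most the root mean squared error of any $\mathcal F_\tau$-measurable estimator, including zero.

**Lemma 4.**
$$\sum_{t=\tau+1}^{\tau+w_\tau}\mathrm{err}(u(t))+\sum_{t=\tau+1}^{2\tau}\mathrm{err}(\Delta_{w_\tau}u(t))\lesssim(\sqrt T+w^{2/3})\ln^2T.$$

*Proof.* Let $h\in[g,\tau/2]$ be a power of two. Its probes end before round $\tau$. Let $y\in\mathbb R^n$ be a fixed row vector, and let $\mathbf r(s)$ be the vector of ratings in round $s$.

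For $s\in S_{h,l}$, identity (2) shows that $y\mathbf r(s+h)-yQ^h\mathbf r(s)$ is the $l$-th coordinate of $yU(h-1)$ plus noise of variance $\|y\|^2+\|yQ^h\|^2$. These noises are independent. Averaging gives
$$\mathrm{err}(yU(h-1))^2\lesssim\left(\|y\|^2+\|yQ^h\|^2\right)\left(\frac1h+\frac{\min\{1,\alpha h\}}{w^{2/3}}\right).\tag{5}$$
In particular,
$$\mathrm{err}(yU(h-1))\lesssim h^{-1/2}+w^{-1/3}\qquad\text{if }\|y\|_1\le2.\tag{6}$$
Let $p_t$ be the $i$-th row of $Q^t$. By (2), $\Delta_hu(t)=p_{t+1}U(h-1)$.

*First sum.* We have $u(\tau-1)=(p_0+p_{\tau/2})U(\tau/2-1)$, to which (6) applies. For $\tau<t\le\tau+w_\tau$, binary expansion writes $u(t)-u(\tau-1)$ as a sum of increments whose lags are distinct powers of two $h\le\tau/2$.

By (1), each increment has error $\lesssim h/\tau$. If $h\ge g$, it also obeys (6). Since $\min\{h/\tau,h^{-1/2}\}\le\tau^{-1/3}$,
$$\mathrm{err}(u(t))\lesssim(\tau^{-1/3}+w^{-1/3}+g/\tau)\ln T.$$
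Multiplying by $w_\tau\le\min\{w,\tau\}$ bounds the first sum.

*Second sum.* Sums over $t$ now range over the epoch. Let $\bar u(t)=\frac1g\sum_{r=0}^{g-1}u(t+r)$, and define $\bar p_t$ likewise. By (1), replacing $u$ by $\bar u$ changes the sum by $\lesssim g$. We have
$$\Delta_h\bar u(t)=\bar p_{t+1}U(h-1),\qquad\Delta_h^2\bar u(t)=y_tU(h-1),\qquad y_t=\bar p_{t+1+h}-\bar p_{t+1}.$$
Note that $y_tQ^h=y_{t+h}$ and $T/g\le h$. Lemma 2, started from the $i$-th row of $P^\tau$, gives
$$\sum_t\left(\|y_t\|^2+\|y_{t+h}\|^2\right)\lesssim(1-\alpha)^{2\tau}h\ln^2T.$$
Combine this with (5), the bound $\alpha(1-\alpha)^{2\tau}\le1/\tau$ and Cauchy–Schwarz:
$$\sum_t\mathrm{err}(\Delta_h^2\bar u(t))\lesssim(\sqrt\tau+hw^{-1/3})\ln T.\tag{7}$$

As in Marchaud's inequality, iterating $\Delta_{2h}=2\Delta_h+\Delta_h^2$ gives
$$\Delta_{w_\tau}=\frac{2w_\tau}\tau\Delta_{\tau/2}-\sum_h\frac{w_\tau}{2h}\Delta_h^2,$$
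where $h$ ranges over powers of two in $[w_\tau,\tau/4]$. By (6) and (7),
$$\sum_t\mathrm{err}(\Delta_{w_\tau}\bar u(t))\lesssim w_\tau(\tau^{-1/2}+w^{-1/3})+\ln T\sum_h\frac{w_\tau}h(\sqrt\tau+hw^{-1/3}).$$
This is $\lesssim(\sqrt T+w^{2/3})\ln^2T$. ∎

### B.2 The cost of a stale posterior

For $t$ in a batch $(s,s']$, write $\mathbf E_s=\mathbf E[\,\cdot\mid\mathcal F_s]$ and define
$$\Gamma_t=\mathrm{Cov}(u(t)\mid\mathcal F_s),\qquad\Gamma_t^+=\mathbf E_s\mathrm{Cov}(u(t)\mid\mathcal F_{s'})\preceq\Gamma_t.$$
Let $M_t$ and $M_t^+$ be their square roots. By operator monotonicity, $M_t-M_t^+\succeq0$. Put $\Phi_t=\mathbf E\operatorname{tr}M_t$ and $\Phi_t^+=\mathbf E\operatorname{tr}M_t^+$, so that $\Phi_t\ge\Phi_t^+\ge0$.

Consider a sampling round. Given $\mathcal F_s$, the item $v=v_i(t)$ is independent of $u(t)$ and has the law of the optimal item $v^*$. Its conditional regret is therefore
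$$\mathbf E_s\langle u(t)-\mathbf E_su(t),v^*\rangle\le\sqrt d\,\left(\mathbf E_s\|M_tv\|^2\right)^{1/2}.$$
The inequality is Cauchy–Schwarz after whitening $u(t)-\mathbf E_su(t)$ on the range of $\Gamma_t$. Also,
$$\|M_tv\|\le\|M_t^+v\|+\sqrt d\operatorname{tr}(M_t-M_t^+).$$
So the expected regret of this recommendation is at most
$$\sqrt{d\,q_{it}}+d\,(\Phi_t-\Phi_t^+),\qquad q_{it}=\mathbf E[v^\top\Gamma_t^+v].\tag{8}$$

*The second term telescopes.* The quantity $\operatorname{tr}\mathrm{Cov}(\xi)^{1/2}$ is the nuclear norm of the map $x\mapsto\langle x,\xi-\mathbf E\xi\rangle$ from $\mathbb R^d$ to $L^2$. Hence it is subadditive in $\xi$. It is also at most $(d\operatorname{tr}\mathrm{Cov}(\xi))^{1/2}$.

Apply both facts conditionally on $\mathcal F_{s'}$, and use concavity of $X\mapsto\operatorname{tr}X^{1/2}$. If $t+w_\tau$ lies in the same epoch, its batch starts after round $s'$, and we obtain
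$$\Phi_{t+w_\tau}\le\Phi_t^++\sqrt d\,\mathrm{err}(\Delta_{w_\tau}u(t)).$$
In the first batch of the epoch, $\Phi_t\le\sqrt d\,\mathrm{err}(u(t))$. So the sum of $\Phi_t-\Phi_t^+$ over the epoch is at most $\sqrt d$ times the left side of Lemma 4. Over all users and epochs, this contributes $\lesssim n(\sqrt T+w^{2/3})\ln^3T$.

*The first term is an online prediction error.* Order the ratings by round and then by user. Each is a linear observation of $\mathrm{vec}(U^0)$ with feature $x=A(t)_i\otimes v_i(t)$, where $\|x\|^2\le d$.

For the analysis, run ridge regression with parameter $d$ through this sequence. Before a given rating, let $Z$ be the regularized Gram matrix, $\zeta$ the estimation error and $\lambda=x^\top Z^{-1}x\le1$. The update is $Z'=Z+xx^\top$ and $Z'\zeta'=Z\zeta+\varepsilon x$. The Sherman–Morrison formula gives
$$\mathbf E_\varepsilon\|\zeta'\|_{Z'}^2=\|\zeta\|_Z^2-\frac{\langle\zeta,x\rangle^2}{1+\lambda}+\frac\lambda{1+\lambda}.$$
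The last term is at most $\ln(1+\lambda)=\ln(\det Z'/\det Z)$. Summing over all ratings,
$$\mathbf E\sum\langle\zeta,x\rangle^2\le2d\,\mathbf E\|U^0\|_F^2+2nd\ln(1+T/d)\lesssim n\ln T.$$

Let $\check u$ be the ridge estimate of $u_i(t)$ just before rating $(i,t)$. It is $\mathcal F_{s'}$-measurable, so
$$\Gamma_t^+\preceq\mathbf E_s\left[(u(t)-\check u)(u(t)-\check u)^\top\right].$$
Given $\mathcal F_s$, the item $v_i(t)$ is independent of $(u(t),\check u)$, because it uses its own posterior sample. Hence $q_{it}\le\mathbf E\langle\zeta,x\rangle^2$. By Cauchy–Schwarz, the first terms of (8) sum to $\lesssim n\sqrt{T\ln T}$. This proves the Bayesian bound.

### B.3 Worst-case regret

Let $w$ be the least power of two with $w\ge\max\{g,2T/K\}$. Then Algorithm 1 uses at most $K$ refits. Let $B$ be the Bayesian bound just proved.

For a finite set $\Theta$ of admissible $U^0$, the regret vectors of randomized $K$-refit policies form a convex subset of $\mathbb R^\Theta$. If this set missed $(-\infty,B+1)^\Theta$, a separating hyperplane would give a prior under which every policy has Bayesian regret at least $B+1$. This is impossible, so some policy has regret below $B+1$ on all of $\Theta$. Take $\Theta$ to be a sufficiently fine net and use the uniform continuity from Sec. 3.2. ∎

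## Appendix C: Proof of Lemma 2

All constants here are universal.

First replace $\rho$ by $(1-1/T)\rho$, and call the new sequence $p'_t$. For $t\le T$,
$$\|\bar p_{t+h}-\bar p_t\|\le4\|\bar p'_{t+h}-\bar p'_t\|+3h/T.$$
The extra term contributes $O(h^2/T)=O(h)$ to the sum. So we may assume $\rho\le1-1/T$.

Put $Q=\rho P$ and $G=\sum_{t\ge0}p_t$, so that $\sum_jG_j\le T$. Discard states with $G_j=0$, and set $p_t=0$ for $t<0$. Define
$$\psi_j(s)=\sum_{t\in\mathbb Z}\left(\sqrt{p_{t+s}(j)}-\sqrt{p_t(j)}\right)^2.$$

**Step 1: entropy.** We claim that, for $s\ge1$,
$$\sum_j(Q^s)_{jj}\,\psi_j(s)\le s\ln(e^2T).\tag{9}$$

Let $f_t(j)=p_t(j)/G_j\in[0,1]$ and $H_t=-\sum_jp_t(j)\ln f_t(j)\ge0$. Let
$$\phi(a,b)=a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2.$$
We have $p_tQ^s=p_{t+s}$, $Q^s\mathbf 1=\rho^s\mathbf 1$ and $GQ^s\le G$. Expanding $\phi$ therefore gives, for $t\ge0$,
$$\sum_{i,j}G_i(Q^s)_{ij}\,\phi(f_t(i),f_{t+s}(j))\le H_{t+s}-\rho^sH_t.$$
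The right sides sum to at most $s(1-\rho)\sum_tH_t$.

Under the joint law $(1-\rho)p_t(j)$, the quantity $(1-\rho)\sum_tH_t$ is the conditional entropy of $t$ given $j$. It is at most the entropy of the geometric variable $t$, which is at most $\ln(eT)$.

Keeping only the terms $i=j$ bounds the part of (9) with $t\ge0$ by $s\ln(eT)$. The terms with $t<0$ add at most $s$. This proves (9).

**Step 2: one frequency band.** Let $\hat p_j(\omega)=\sum_tp_t(j)e^{\mathrm i\omega t}$. For $\ell=1,2,4,\dots$, define
$$E_j(\ell)=\int_{\pi/(2\ell)<|\omega|\le\pi/\ell}|\hat p_j(\omega)|^2\,d\omega.$$
We claim that
$$\sum_jE_j(\ell)\lesssim\ell\ln(e\ell)\ln T+T/\ell.\tag{10}$$

Fix $j$. Put $y_t=\frac1\ell\sum_{r=0}^{\ell-1}p_{t+r}(j)$ and $\kappa_j=\sum_{s=1}^\ell(Q^s)_{jj}$. The quantity $\ell y_t$ is the expected number of visits to $j$ during $\ell$ steps of the killed chain with kernel $Q$. Conditioning on the first such visit gives $y_t\le(1+\kappa_j)/\ell$. On the band, the Fourier multiplier of this average has modulus at least $2/\pi$.

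If $\kappa_j\le1$, Parseval's identity gives $E_j(\ell)\lesssim\sum_ty_t^2\le2G_j/\ell$. These states contribute $\lesssim T/\ell$.

Now let $\kappa_j>1$ and $1\le s\le\ell$. On the band, $|e^{\mathrm i\omega s}-1|\ge s/\ell$. Hence
$$\frac{s^2}{\ell^2}E_j(\ell)\lesssim\sum_t(y_{t+s}-y_t)^2\le\frac{8\kappa_j}\ell\sum_t\left(\sqrt{y_{t+s}}-\sqrt{y_t}\right)^2\le\frac{8\kappa_j}\ell\psi_j(s).$$
The last step uses joint convexity of $(\sqrt a-\sqrt b)^2$. Average the resulting bounds on $E_j(\ell)$ over $s$, with weights $(Q^s)_{jj}/\kappa_j$. The factor $\kappa_j$ cancels, leaving
$$E_j(\ell)\lesssim\ell\sum_{s=1}^\ell\frac{(Q^s)_{jj}\psi_j(s)}{s^2}.$$
Summing over $j$ and using (9) proves (10).

**Step 3: all bands.** On band $\ell$, the multiplier taking $p_t$ to $\bar p_{t+h}-\bar p_t$ has modulus $\lesssim\min\{1,h/\ell\}\min\{1,\ell/g\}$. By Parseval's identity and (10), the required sum is at most a constant times
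$$\sum_{\ell=1,2,4,\dots}\left(\min\left\{1,\frac{h^2}{\ell^2}\right\}\ell\ln(e\ell)\ln T+\min\left\{1,\frac{\ell^2}{g^2}\right\}\frac T\ell\right)\lesssim h\ln^2T+\frac Tg.\qquad∎$$

## Appendix D: Proof of Theorem 3

Fix a user $i$.

**Features.** Let $\varphi_j$ be an orthonormal eigenbasis of $Q$ in $L^2(\pi)$, with real eigenvalues $\mu_j$. Then
$$u_i(t)=\sum_jc_j(1-\mu_j^{t+1}),\qquad c_j=\frac\alpha{1-\mu_j}\varphi_j(i)\sum_l\pi_l\varphi_j(l)u_l^0.$$
Since $|\mu_j|\le1-\alpha$, Cauchy–Schwarz gives $\sum_j\|c_j\|\le\pi_i^{-1/2}\le n$.

For $t$ of fixed parity and $\mu_j\ne0$, we have $\mu_j^{t+1}=\pm\mu_j\exp(e^z\ln|\mu_j|)$ with $z=\ln t$. So, for each parity, $u_i(t)$ extends to an analytic function of $z$ bounded by $2n$ on the strip $|\mathrm{Im}\,z|\le\pi/2$.

We use Bernstein's theorem [18, Thm. 8.1]: if a function is analytic and bounded by $M$ in the ellipse with foci $\pm1$ and semi-axis sum $\varrho$, its $j$-th Chebyshev coefficient has modulus at most $2M\varrho^{-j}$. After mapping $[0,\ln T]$ to $[-1,1]$, we may take $\varrho=1+1/\ln T$. Truncation at a degree $r\lesssim\ln^2(nT)$ then has error at most $1/T$.

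Let $\psi(t)\in\mathbb R^{2r+2}$ have one block for each parity. The block for the parity of $t$ lists the Chebyshev polynomials of $[0,\ln T]$ of degrees $0,\dots,r$, evaluated at $\ln t$. The other block is zero. Put $D=(2r+2)d$ and $x_t(v)=4n\sqrt D\,\psi(t)\otimes v$. Then $\|x_t(v)\|\le4nD$, and some $\vartheta$ with $\|\vartheta\|\le1$ satisfies
$$|\langle u_i(t),v\rangle-\langle\vartheta,x_t(v)\rangle|\le1/T\qquad\text{for all }t\in[T],\ v\in\mathcal B.$$

**Confidence.** Set
$$H=2D\ln(1+16n^2DT),\qquad\beta=2+\sqrt{H+2\ln T},\qquad\chi=12\beta+256r^2H.$$
Then $2\ln\det V_t\le H$ for $t\le T+1$.

For an exact linear model, [7, Thm. 2] states that, with probability at least $1-1/T$, the ridge estimates satisfy
$$\|\hat\vartheta_t-\vartheta\|_{V_t}\le1+\sqrt{\ln\det V_t+2\ln T}\qquad\text{for all }t.$$
Our approximation errors add at most their Euclidean norm, which is at most $1$. So every predicted mean is within $\beta\bar\omega_t(v)+1/T$ of the truth. We work on this event. Its complement adds $O(1)$ to the user's expected regret.

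Each round multiplies $\det V_t$ by $1+\omega_t(v)^2$, where $v$ is the item recommended. Hence, up to round $t$, Rule 1 is used at most $H\sqrt t$ times, and Rules 1 and 2 together at most $Ht^{2/3}$ times.

**Extrapolating widths.** Let $k_0=512r^2H$ and $t_0=k_0^4$. If $k<k_0$, then $K=\tilde O(1)$ and Theorem 2 already gives the bound. So assume $k\ge k_0$. The first $2t_0$ rounds cost $\tilde O(1)$.

Fix $t\ge t_0$ and put $\kappa=128r^2H\delta_t\le1/2$. Call a round $s\in[te^{-\kappa},t]$ *good* if it uses Rule 3, has the parity of $t$, and satisfies $s\le[t]$. We claim that, for every item $v$,
$$\bar\omega_t(v)^2\le2\max_{s\text{ good}}\omega_s(v)^2.\tag{11}$$

We have $t-[t]\le t/k$. By the count above, every subinterval of $[te^{-\kappa},t]$ of length $2Ht^{2/3}+t/k+2\le4H\delta_tt$ contains a good round. Thus every point of $I=[\ln t-\kappa,\ln t]$ is within $8H\delta_t$ of the logarithm of a good round.

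For $s$ of the parity of $t$, we have $\|x_s(v)\|^2_{V_{[t]}^{-1}}=q(\ln s)$, where $q$ is a nonnegative polynomial of degree at most $2r$. Markov's polynomial inequality gives $|q'|\le(8r^2/\kappa)\max_Iq$ on $I$. Therefore
$$\max_Iq\le\max_{s\text{ good}}q(\ln s)+\tfrac12\max_Iq.$$
For good $s$ we have $V_s\preceq V_{[t]}$, so $q(\ln s)\le\omega_s(v)^2$. This proves (11).

Rule 1 does not apply in good rounds. So (11) gives $\bar\omega_t(v)\le2t^{-1/4}$ for all items and all $t\ge t_0$. Estimated gaps are then accurate to $6\beta t^{-1/4}$. By optimism, an item $v$ chosen by Rule 3 satisfies
$$\mathrm{gap}_{i,t}(v)\le2\beta\bar\omega_t(v)+2/T\le6\beta t^{-1/4}.\tag{12}$$

Now let $t\ge2t_0$, let $v$ be chosen by Rule 3 in round $t$, and let $s$ be good. By (1), $\|u_i(t)-u_i(s)\|\le\kappa$. Hence
$$\widehat{\mathrm{gap}}_s(v)\le12\beta s^{-1/4}+2\kappa\le\chi\delta_s.$$
Rule 2 did not apply in round $s$, so $\omega_s(v)\le s^{-1/3}$. A second use of (11) gives
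$$\bar\omega_t(v)\le2t^{-1/3}.\tag{13}$$

**Summing the regret.** Rule 1 costs at most $2H\sqrt T$.

An item chosen by Rule 2 has gap at most $2\chi\delta_t$. In a dyadic interval $(\tau,2\tau]$, this rule therefore costs $\tilde O(\tau^{2/3}(1/k+\tau^{-1/4}))$. Its total cost is $\tilde O(T^{2/3}/k+\sqrt T)$.

For Rule 3, first consider the batches in which $\det V_t$ more than doubles. There are at most $H$ of them. By (12) and (13), one starting at $t_b$ costs $\tilde O((t_b/k+1)t_b^{-1/3})=\tilde O(T^{2/3}/k+1)$.

In every other batch, $V_t\preceq2V_{[t]}$, and so $\bar\omega_t\le\sqrt2\,\omega_t$. In Rule 3 rounds $\omega_t\le1$, so the squared widths of the recommended items sum to at most $2\ln\det V_{T+1}\le H$. By (12) and Cauchy–Schwarz, these rounds cost $\tilde O(\sqrt T)$.

Summing over the $n$ users and substituting $k=\lfloor K/(2\ln T)\rfloor$ completes the proof. ∎
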